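# A SHORT PROOF OF STRONG CONSISTENCY FOR REGENERATIVE IPA UNDER JOINT INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the Glasserman–Glynn theorem that infinitesimal perturbation analysis is strongly consistent, at almost every parameter value, for Lipschitz recursions with i.i.d. inputs and bounded mean return times to the origin. We take the steady-state derivative to be integrable jointly in the parameter and the sample point, and we dispense with several of the other original hypotheses. An M/G/1 example shows that the theorem is false if integrability is assumed only at each parameter value separately.

## 1 INTRODUCTION

Infinitesimal perturbation analysis (IPA) estimates the derivative of a steady-state mean by averaging sample-path derivatives. Glasserman and Glynn (1992), hereafter GG, end their discrete-time treatment with a strong consistency theorem for regenerative Lipschitz recursions, their Theorem 3.5. We take this as their main result.

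That theorem assumes the steady-state derivative to be "integrable," without specifying the role of the parameter $\theta$. If this means integrable jointly in $\theta$ and the sample point, the theorem is true, and Theorem 2.2 below proves it under fewer hypotheses. If it means integrable for each $\theta$ separately, the theorem is false (Example 2.3). The printed proof contains an invalid bound, and Theorem 2.2 also covers every case in which that bound happens to hold.

Our proof rests on two observations. A Lipschitz function has zero derivative at almost all of its zeros, so the derivatives regenerate automatically. Also, the first $n$ steps lie within the first $n$ cycles, so the estimator is dominated by an average of i.i.d. variables. No chain rule, finite-horizon unbiasedness lemma, or estimate of the growth of the derivatives is needed.

The closest earlier work besides GG is Glasserman, Hu, and Strickland (1991), on strong consistency for regenerative systems, and Glasserman (1993), where derivatives are shown to regenerate under monotonicity or continuity assumptions. We have not checked whether our integrability condition appears in those two papers. Flynn (2016) obtains steady-state derivative formulas by contraction, and Dong, Light, and Tong (2026) use drift conditions for a multiserver queue. The plan of integrating over $\theta$ before passing to the limit is taken from GG, who credit Hu (1992). The fact about zeros is classical (see Evans and Gariepy 1992), domination by whole cycles is a familiar renewal device, and our use of Fatou's lemma is that of Pratt (1960).

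## 2 STEADY-STATE IPA

We first fix the setting, then show that the derivatives regenerate, and then prove consistency.

### 2.1 The Estimator

For $\theta\in[a,b]$, consider the recursion

$$W_{n+1}(\theta)=\phi(W_n(\theta),U_n(\theta)),\quad n\ge0, \tag{1}$$

with states in $R^d$ and inputs in $R^l$. Write $\bar W_n=n^{-1}\sum_{i=0}^{n-1}W_i$. We assume the following.

**(A1)** $W_0,U_0,U_1,\ldots$ are independent random Lipschitz functions on $[a,b]$, and the $U_n$ are identically distributed.

**(A2)** $\phi$ is Lipschitz, with some constant $k$.

**(A3)** For each $\theta$, the sequence $W_n(\theta)$ a.s. visits $0$ infinitely often, at times $\tau_0<\tau_1<\cdots$, and $\mu(\theta)=E[\tau_1-\tau_0]<\infty$.

**(A4)** For each $\theta$, $\bar W_n(\theta)$ converges a.s. to a finite constant $w(\theta)$.

Given (A1)–(A3), condition (A4) holds whenever the steady-state distribution of $W_n(\theta)$ has a finite mean.

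Each $W_n$ is Lipschitz, so it is differentiable almost everywhere and is the integral of its derivative. We set $W_n'=0$ where the derivative does not exist. Continuity in $\theta$ makes $W_n$ jointly measurable in $\theta$ and the sample point, and hence also $W_n'$ and the $\tau_r$. The IPA estimator is $\bar W_n'(\theta)$, and strong consistency at $\theta$ means that $w'(\theta)$ exists and

$$\bar W_n'(\theta)\to w'(\theta)\quad\text{a.s.} \tag{2}$$

### 2.2 Regeneration

**Lemma 2.1.** Assume (A1)–(A3). For almost every $\theta$, the cycles

$$\{(W_i(\theta),W_i'(\theta)):\tau_{r-1}\le i<\tau_r\},\quad r\ge1,$$

are i.i.d., with the same law as when $W_0\equiv0$.

*Proof.* A zero of $W_n$ at which the derivative is nonzero is an isolated zero, so there are only countably many such points. By Fubini's theorem, for almost every $\theta$ it is therefore a.s. true that all the $W_n$ are differentiable at $\theta$, with $W_n'(\theta)=0$ whenever $W_n(\theta)=0$. Fix such a $\theta$.

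If $W_n(\theta)=0$, then replacing $W_n$ by the zero function changes $W_{n+j}(\theta+h)$ by at most $k^j\|W_n(\theta+h)\|=o(h)$. It thus changes no later value or derivative at $\theta$. So from time $\tau_r$ onward, the values and derivatives are those of (1) started from zero and driven by $U_{\tau_r},U_{\tau_r+1},\ldots$. Since $\{\tau_r=n\}$ is determined by $W_0,U_0,\ldots,U_{n-1}$, these inputs are a copy of the original ones, independent of the past. □

For such $\theta$, the steady-state derivative $\tilde W'(\theta)$ has the distribution given by

$$E[f(\tilde W'(\theta))]=\frac1{\mu(\theta)}\,E\sum_{i=\tau_0}^{\tau_1-1}f(W_i'(\theta)). \tag{3}$$

The regenerative strong law (Asmussen 1987) says that $n^{-1}\sum_{i<n}f(W_i'(\theta))$ converges a.s. to (3), provided $f\ge0$ or $f(\tilde W'(\theta))$ is integrable. In particular, any limiting distribution of $W_n'(\theta)$ is that of $\tilde W'(\theta)$, so our definition agrees with GG's.

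### 2.3 Consistency

Put $H(\theta)=\mu(\theta)\,E\|\tilde W'(\theta)\|$. Our last condition is

**(A5)** $\int_a^bH(\theta)\,d\theta<\infty$.

**Theorem 2.2.** Under (A1)–(A5), $w$ is absolutely continuous. For almost every $\theta$, (2) holds and $w'(\theta)=E[\tilde W'(\theta)]$.

*Proof.* Let $g(\theta)=E[\tilde W'(\theta)]$, so that $\|g\|\le H$. For almost every $\theta$, the regenerative strong law gives $\bar W_n'(\theta)\to g(\theta)$ a.s. It therefore suffices to show that

$$w(t)-w(a)=\int_a^tg(\theta)\,d\theta,\quad a\le t\le b. \tag{4}$$

Both sides depend only on the laws of the cycles, so we may take $W_0\equiv0$. Then $\tau_0=0$ and $\tau_n\ge n$, whence

$$\|\bar W_n'(\theta)\|\le H_n(\theta):=\frac1n\sum_{i=0}^{\tau_n-1}\|W_i'(\theta)\|.$$

For almost every $\theta$, Lemma 2.1 and (3) show that $H_n(\theta)$ is an average of $n$ i.i.d. cycle sums with mean $H(\theta)$. Thus $E[H_n(\theta)]=H(\theta)$ and $H_n(\theta)\to H(\theta)$ a.s.

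The functions $H_n+H-\|\bar W_n'-g\|$ are nonnegative and converge to $2H$ almost everywhere on $[a,b]\times\Omega$. Fatou's lemma gives

$$2\int_a^bH\le2\int_a^bH-\limsup_{n\to\infty}E\int_a^b\|\bar W_n'-g\|,$$

so $E\int_a^b\|\bar W_n'-g\|\to0$ by (A5). Now let $n\to\infty$ in

$$\bar W_n(t)-\bar W_n(a)=\int_a^t\bar W_n'(\theta)\,d\theta.$$

The left side converges a.s. to $w(t)-w(a)$, and the right side converges in $L^1$ to $\int_a^tg$. This is (4). □

Theorem 3.5 of GG asserts (2) for almost every $\theta$. It assumes (A1)–(A4), with the independence of $W_0$ left implicit, together with:

1. $\sup_\theta\mu(\theta)<\infty$;
2. integrability of the steady-state value and of the steady-state derivative;
3. integrable Lipschitz moduli for $W_0$ and the $U_n$;
4. a modulus of at most one for $\phi$ in its second argument;
5. for each $\theta$, a.s. differentiability of $W_0$ and the $U_n$ at $\theta$, and of $\phi$ at $(W_n(\theta),U_n(\theta))$;
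6. $P(D_w\phi(0,U_0)=0,\ D_u\phi(0,U_0)U_0'=0)>0$ for each $\theta$.

With joint integrability in item 2, that is, $\int_a^bE\|\tilde W'(\theta)\|\,d\theta<\infty$, items 1 and 2 give (A5). Theorem 2.2 then yields GG's conclusion without items 3–6.

GG's proof proceeds by claiming that $E\|W_n'(\theta)\|$ is bounded uniformly in $n$ and $\theta$. Whenever this is so, the regenerative strong law and Fatou's lemma give the same bound for $E\|\tilde W'(\theta)\|$. Then (A5) again follows from item 1.

### 2.4 Integrability at Each Parameter Is Not Enough

GG obtain their bound by multiplying the mean cycle length by the mean modulus of an input. But the cycle containing a given time is length-biased, and the bound can fail. The next example shows that the conclusion can fail as well.

**Example 2.3.** Let $C\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$, with gaps $I_1,I_2,\ldots$. Choose smooth functions $\beta_j\ge0$ with maximum $1$ and compact support in $I_j$. Put $M_j=\max|\beta_j'|\ge1$ and $L_j=2^jM_j$.

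Let the service time $S(\cdot)$ be the function $L_j\beta_j$ with probability $L_j^{-2}$, for $j\ge1$, and the zero function otherwise. These probabilities sum to at most $1/3$, so this is well defined. Take i.i.d. copies $S_n$, independent unit-mean exponential interarrival times $A_n$, and

$$W_0\equiv0,\qquad U_n=S_n-A_n,\qquad\phi(w,u)=(w+u)^+.$$

The inputs are smooth, with mean modulus $\sum_jL_j^{-2}L_jM_j=1$. The map $\phi$ has modulus one in each argument. Item 5 holds because $A_n$ has a density, and item 6 holds because $P(U_0<0)>0$.

For $\theta\in C$ we have $W_n(\theta)=W_n'(\theta)=0$ for all $n$. For $\theta\in I_j$,

$$\rho:=E[S(\theta)]=\beta_j(\theta)/L_j\le\tfrac12,\qquad E[S(\theta)^2]=\beta_j(\theta)^2.$$

The standard M/G/1 formulas (Asmussen 1987) then give

$$\mu(\theta)=\frac1{1-\rho}\le2,\qquad w(\theta)=\frac{\beta_j(\theta)^2}{2(1-\rho)}\le1.$$

For this $\theta$, the increments $U_n(\theta)$ are bounded above and have negative mean. Hence $P(\tau_1>n)\le P(U_0+\cdots+U_{n-1}>0)$ decays exponentially. Also $|W_i'(\theta)|\le L_jM_j\,i$, so

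$$E|\tilde W'(\theta)|\le L_jM_j\,E[\tau_1^2]<\infty.$$

Thus (A1)–(A4) and items 1–6 all hold, with item 2 holding at every $\theta$. However, $w=0$ on $C$, while $w\ge1/2$ somewhere in each gap. Every neighborhood of a point of $C$ contains a whole gap. So $w$ is discontinuous at every point of $C$, and (2) fails on a set of positive measure.

### 2.5 Remarks on the Companion Results

Lemma 2.1 takes the place of GG's regeneration result, their Theorem 3.3, at almost every $\theta$. Their two remaining theorems also have brief direct proofs, which do not use (A5).

*The convex case.* In their Theorem 3.4, each component of $W_n$ is convex in $\theta$ and (A4) holds. For interior $\theta$ and small $h>0$, componentwise,

$$\frac{\bar W_n(\theta)-\bar W_n(\theta-h)}h\le\bar W_n'(\theta)\le\frac{\bar W_n(\theta+h)-\bar W_n(\theta)}h.$$

Let $n\to\infty$, and then let $h\downarrow0$ along a sequence. This gives (2) wherever the convex function $w$ is differentiable, hence at all but countably many $\theta$. This argument is not new; see Hu (1992), Glynn (1992), and Robinson (1995).

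*Harris chains.* In their Theorem 3.2, $\theta$ is fixed and $Z_n=(W_n,U_n,U_n')$ is a Harris ergodic chain with kernel $Q$ and invariant law $\pi$. The derivatives satisfy

$$W_{n+1}'=X(Z_n)W_n'+Y(Z_n),\qquad\pi(X=0)>0.$$

The claim is that $(Z_n,W_n')$ is Harris ergodic. We use the standard fact that a chain on Euclidean space is Harris ergodic if and only if its $n$-step laws converge in total variation to a single probability law from every starting point (Nummelin 1984).

Let $\nu_m$ be the law of $(Z_m,W_m')$ when $Z_0\sim\pi$ and $W_0'=0$. Let $\varepsilon_m$ be the probability, from this start, that none of $X(Z_0),\ldots,X(Z_{m-1})$ vanishes. By recurrence, $\varepsilon_m\to0$.

From any start $(z,v)$, resetting $W_{n-m}'$ to zero changes $W_n'$ only if none of $X(Z_{n-m}),\ldots,X(Z_{n-1})$ vanishes. Hence, for $n\ge m$,

$$\|\mathrm{Law}(Z_n,W_n')-\nu_m\|_{TV}\le\varepsilon_m+2\|Q^{n-m}(z,\cdot)-\pi\|_{TV}.$$

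Letting $n\to\infty$ and then $m\to\infty$ shows that these laws form a Cauchy sequence, whose limit $\lim_m\nu_m$ does not depend on $(z,v)$. This proves the claim. The idea that $X=0$ erases the past is GG's, and is an instance of Borovkov's (1984) renovating events. The estimate above avoids their coupling and their appeal to a separate existence theorem for the stationary law.
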